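\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\pn}{\mathbb{P}_n}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oa}{\overline{a}}
\newcommand{\oX}{\overline{X}}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\bf A Short Proof of Efficiency for Intermediate-Event Pathway Effects with Multi-State Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A treatment may change survival through several intermediate events. \citet{deng2026} measure such pathways by letting each transition of a multi-state process take its hazard from a chosen arm, and they show that a one-step estimator of the resulting cumulative incidence is multiply robust and semiparametrically efficient. They derive the efficient influence function by a martingale calculation in the tangent space and then compute the bias separately. We show that the first calculation is unnecessary. The bias identity follows from a telescoping sum and Fubini's theorem. Applied under two laws to a single function, built from the weights of one law and the hazards of the other, it gives the difference quotient of the estimand exactly. Scheff\'e's lemma then gives the limit. The derivation uses no martingale theory and differentiates no nuisance function. The graph, the intervention, and the dependence on history remain arbitrary. We also make precise a consistency condition used in the original proof and show that it cannot be omitted.
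\end{abstract}

\section{Introduction} \label{sec:intro}

A drug that prolongs survival may do so by preventing nonfatal events or by making them less dangerous. In the LEADER trial of liraglutide, for example, a death could be preceded by a cardiovascular event, a microvascular event, both, or neither \citep{marso2016}. To separate such pathways, \citet{deng2026} form a hypothetical multi-state process in which every transition takes its hazard from a designated arm. Their main result (Theorem 3) is that a one-step estimator of the cumulative incidence in this process is asymptotically Gaussian and attains the nonparametric efficiency bound. It rests on their formula for the efficient influence function (EIF; Lemma 1) and on the bias calculation that also gives multiple robustness (Theorem 2).

Related EIFs are available for separable effects \citep{martinussen2023, breum2024} and for interventions on counting-process intensities \citep{rytgaard2022, rytgaard2025}. For the general multi-state estimand, the only proof we know is that of \citet{deng2026}. It factorizes the likelihood, splits the tangent space into orthogonal martingale components, invokes the martingale representation theorem, differentiates a likelihood ratio of the hypothetical process, and matches two predictable covariations. A second calculation, based on Duhamel's equation \citep{gill1990}, gives the bias of the estimator.

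We keep the second calculation, in elementary form, and remove the first. The estimating function $\psi(\omega,\Lambda)$ depends on weights $\omega$ and hazards $\Lambda$, and its mean is the estimand $F$ when either is correct. Given two laws $\p_v$ and $\p$, take the weights from the first and the hazards from the second. The resulting function is unbiased under both laws, so
\begin{equation} \label{eq:secant}
F_v - F = (\p_v-\p)\,\psi(\omega_v,\Lambda).
\end{equation}
When $\dd\p_v=(1+vb)\,\dd\p$, the difference quotient is therefore $\p\{b\,\psi(\omega_v,\Lambda)\}$. To obtain the EIF, it remains only to check that the weights are continuous in $v$.

The link between double robustness and influence functions is well known, and we claim no novelty for it \citep{robins2001, rotnitzky2021, chernozhukov2022, ying2024}. The closest arguments are those of \citet[Lemma 2]{kennedy2023}, who read the EIF from an expansion with a second-order remainder, and \citet{chen2026}, who deduce pathwise differentiability from Neyman orthogonality when the nuisance functions are differentiable along submodels. Equation \eqref{eq:secant} has no remainder to bound and requires no such derivative, so neither result is needed.

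The contribution has two parts. First, we give self-contained proofs of Lemma 1 and Theorems 1--3 of \citet{deng2026}, keeping their numbering and their assumptions on the data. The simplification lies in Lemma \ref{lem:eif}, which carries most of the original argument. Second, we clarify one regularity condition. The original proof asserts that consistency of the fitted hazards and weights makes the fitted influence function $L_2$-consistent. For arbitrary fits this can fail, and efficiency fails with it. We therefore state the condition in the form in which that proof uses it, and we verify it under primitive conditions that cover the Cox working models.

\section{Stochastic Interventional Effects for Multi-State Data} \label{sec:frame}

\subsection{Notations and Estimands}

Consider a directed graph on $K$ states whose edges $e\in\mathcal E$ are the possible transitions. All units start in the same state, visit no state twice, and are followed on $[0,t^*]$. A \textit{history} $x=(w;e_1,t_1,\ldots,e_r,t_r)$ lists the value $w$ of the baseline covariates $W$ and the transitions made so far, with $0=t_0<t_1<\cdots<t_r$ and $r<K$. A history without transitions is written $w$. We write $x(u-)$ for the part of $x$ before time $u$, $x\oplus(e,s)$ for $x$ followed by transition $e$ at time $s$, and $j\in x$ if $x$ visits state $j$. The measure $\dd x$ is the product of a dominating measure for $W$, counting measure on the transitions, and Lebesgue measure on their times. The density of $W$ is $p(w)$.

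Let $\oX^a(s)$ be the potential history through time $s$ under treatment $a\in\{0,1\}$. Given the history $x$, transition $e$ has rate $\lambda_e^a(s\mid x)$, which is integrable over $(t_r,t^*]$ and is zero unless $e$ can follow $x$. Fix a regime $\oa=(a_e:e\in\mathcal E)\in\{0,1\}^{\mathcal E}$. The hypothetical process $\oX^{\oa}$ has covariate density $p(w)$ and rates $\lambda_e^{a_e}$, and $\E^{\oa}$ denotes expectation under its law. Multiplying the competing-risks densities of successive sojourns shows that $\oX^{\oa}(s-)$ has density
\begin{equation} \label{eq:dens}
\begin{aligned}
p^{\oa}(s,x)&=p(w)\prod_{e\in\mathcal E}L_e^{a_e}(s,x),\qquad s>t_r,\\
L_e^a(s,x)&=\exp\left\{-\int_0^s\lambda_e^a(u\mid x(u-))\,\dd u\right\}\prod_{\ell:\,e_\ell=e}\lambda_e^a(t_\ell\mid x(t_\ell-)).
\end{aligned}
\end{equation}
Setting every $a_e$ equal to $a$ gives the density $p^a$ of $\oX^a(s-)$. For a fixed state $j$, the estimand is the counterfactual cumulative incidence
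\begin{equation} \label{eq:target}
F(t)=\pr\{j\in\oX^{\oa}(t)\}=\int\one(j\in x)\,p^{\oa}(t,x)\,\dd x .
\end{equation}

\subsection{Identifiability}

Let $A$ be the treatment, $\pi_a(w)=\pr(A=a\mid W=w)$ the propensity score, and $T_{\text c}^a$ the potential censoring time. Put $G^a(s,x)=\pr\{T_{\text c}^a\ge s\mid A=a,\oX^a(s-)=x\}$. An observation $O$, with law $\p$, consists of $A$ and a history $\oX$ followed until $T_{\text c}\wedge t^*$. The assumptions are those of \citet{deng2026}.

\begin{assumption}[Ignorability] \label{ass:ign}
Given $W$, treatment is independent of the potential histories and potential censoring times.
\end{assumption}

\begin{assumption}[Random censoring] \label{ass:ran}
Given $A=a$, $\oX^a(s-)=x$, and $T_{\text c}^a\ge s$, transition $e$ still has rate $\lambda_e^a(s\mid x)$.
\end{assumption}

\begin{assumption}[Positivity] \label{ass:pos}
For some $\epsilon>0$ and both arms, $\pi_a\ge\epsilon$, and $G^a\ge\epsilon$ wherever $p^a>0$. The laws of $\oX^0(t^*)$ and $\oX^1(t^*)$ given $W$ have the same null sets.
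\end{assumption}

\begin{assumption}[Consistency] \label{ass:con}
$T_{\text c}=T_{\text c}^A$, and $\oX$ agrees with $\oX^A$ up to $T_{\text c}\wedge t^*$.
\end{assumption}

Let $N_e$ count the observed transitions $e$ of a unit in arm $a_e$, with $N_e=0$ in the other arm. Let $Y_e(s)$ indicate that $A=a_e$, that $T_{\text c}\ge s$, and that $e$ can follow $\oX(s-)$. The \textit{exposure density} $m_e(s,x)$ is the density of $\oX(s-)$ on the event $\{Y_e(s)=1\}$. In integrals along a trajectory, functions and hazards are evaluated at $(s,\oX(s-))$, and $\int_s^t$ is taken over $(s,t]$. For $f(s,x)\ge0$ and any family of measures $\dd\Lambda_e'(s\mid x)$,
\begin{equation} \label{eq:oe}
\p\int f\,Y_e\,\dd\Lambda'_e=\iint f\,m_e\,\dd\Lambda'_e\,\dd x,
\qquad
\p\int f\,\dd N_e=\iint f\,m_e\lambda_e\,\dd s\,\dd x .
\end{equation}
The first identity is Fubini's theorem. The second defines the observed rate $\lambda_e$ as the density of occurrences divided by the density of exposure.

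\begin{theorem} \label{thm:id}
Let Assumptions \ref{ass:ign}--\ref{ass:con} hold. For almost every history that $e$ can follow, $m_e=\pi_{a_e}p^{a_e}G^{a_e}$, and $m_e>0$ if and only if $p^{\oa}>0$. Moreover, $\lambda_e=\lambda_e^{a_e}$ almost everywhere on $\{m_e>0\}$. Hence $F(t)$ is identified by substituting the observed rates into \eqref{eq:dens} and \eqref{eq:target}.
\end{theorem}

Supplementary Material \ref{sec:pf_id} gives the proof. From now on we write $\lambda_e=\lambda_e^{a_e}$ and $\dd\Lambda_e=\lambda_e\,\dd s$, and we regard $p^{\oa}$ and $F(t)$ as functionals of $\p$.

\section{Estimation and Inference} \label{sec:estim}

\subsection{Efficient Influence Function}

The weight $\omega_e=p^{\oa}/m_e$, set to zero where $m_e=0$, converts observed exposure into hypothetical exposure. It is the weight of \citet{deng2026} divided by the propensity score. By Theorem \ref{thm:id} and \eqref{eq:dens},
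\begin{equation} \label{eq:weight}
\omega_e=\frac{1}{\pi_{a_e}G^{a_e}}\prod_{e':\,a_{e'}\ne a_e}\frac{L_{e'}^{a_{e'}}}{L_{e'}^{a_e}}\qquad\text{on }\{m_e>0\}.
\end{equation}

\begin{assumption}[Overlap] \label{ass:overlap}
The weights $\omega_e$ are bounded by a constant $C$.
\end{assumption}

Let $\Lambda'$ be a set of working hazards. These are finite measures $\dd\Lambda'_e(s\mid x)$ on $(t_r,t^*]$, zero unless $e$ can follow $x$. They may have atoms, of total mass at most one at each time, so step-function estimators are covered. Let $V'_t(s,x)$ be the probability that a process with hazards $\Lambda'$ and history $x$ through time $s$ visits $j$ by time $t\ge s$. It equals one if $j\in x$. Otherwise, conditioning on the next transition gives
\begin{equation} \label{eq:value}
V'_t(s,x)=\sum_e\int_s^t S'(s,u\mid x)\,V'_t(u,x\oplus(e,u))\,\dd\Lambda'_e(u\mid x),
\end{equation}
where the product integral $S'(s,u\mid x)=\prod_{(s,u)}\{1-\sum_e\dd\Lambda'_e(\cdot\mid x)\}$ is the probability of no transition in $(s,u)$. The contrast between transition $e$ at time $s$ and no transition at that time is
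\[
\Delta'_e(s,x)=V'_t(s,x\oplus(e,s))-V'_t(s,x)\in[-1,1],
\]
whose dependence on $t$ is suppressed. For working weights $\omega'_e(s,x)\ge0$, define
\begin{equation} \label{eq:psi}
\psi_t(\omega',\Lambda')=V'_t(0,W)+\sum_e\int_0^t\omega'_e\,\Delta'_e\,(\dd N_e-Y_e\,\dd\Lambda'_e).
\end{equation}
Symbols without primes refer to the truth, and $\psi_t=\psi_t(\omega,\Lambda)$. So that the expectations below exist, working values are understood to satisfy
\begin{equation} \label{eq:integrable}
\p\int_0^t(\omega_e+\omega_e')\,|\Delta_e'|\,Y_e\,\dd(\Lambda_e+\Lambda_e')<\infty,\qquad e\in\mathcal E .
\end{equation}

\begin{proposition}[Bias identity] \label{prop:bias}
Let $\p$ be any law with exposure densities and rates as in \eqref{eq:oe}, such that $m_e>0$ wherever $p^{\oa}>0$ and $e$ can follow the history. Then
\begin{equation} \label{eq:bias}
\p\psi_t(\omega',\Lambda')-F(t)=\sum_e\p\int_0^t(\omega'_e-\omega_e)\,\Delta'_e\,Y_e\,\dd(\Lambda_e-\Lambda'_e).
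\end{equation}
\end{proposition}

This is the identity of \citet[Section E.5]{deng2026}, written under the observed law. The telescoping argument in Supplementary Material \ref{sec:pf_bias} is also theirs, stated without martingales. Earlier versions appear in \citet{bang2005} for discrete time and in \citet{rytgaard2022} for continuous time. The identity does not require bounded weights, so it also applies to the perturbed laws in \eqref{eq:secant}.

The nonparametric model leaves the covariate law, the propensity score, and all hazards unrestricted. As in \citet{deng2026}, pathwise derivatives are taken along a family of submodels whose scores are dense in the mean-zero subspace of $L_2(\p)$ \citep[Section 25.3]{vdv1998}.

\begin{lemma}[EIF in the nonparametric model] \label{lem:eif}
Under Assumptions \ref{ass:ign}--\ref{ass:overlap}, $F(t)$ is pathwise differentiable with efficient influence function $\psi_t-F(t)$.
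\end{lemma}

Supplementary Material \ref{sec:pf_eif} deduces the lemma from Proposition \ref{prop:bias}.

\subsection{Estimation}

Given $n$ independent copies of $O$ with empirical measure $\pn$, fit the propensity score, the censoring hazards, and the transition hazards. Substitution into \eqref{eq:weight} and \eqref{eq:value} gives $\widehat\omega_e$, $\widehat V_t$, and $\widehat\Delta_e$. The one-step estimator is
\[
\widetilde F(t)=\pn\widehat\psi_t,\qquad\widehat\psi_t=\psi_t(\widehat\omega,\widehat\Lambda).
\]
\citet{deng2026} use logistic regression and Cox models with Breslow baselines, so that the ratios of rates in \eqref{eq:weight} are functions of the regression coefficients. As in their proofs, step-function hazards enter $\widehat V_t$ through product integrals. The theorems below do not depend on the method of fitting.

\subsection{Asymptotic Properties}

For a transition $e$ out of state $k$, let $\mathcal U_e$ consist of the transitions that leave $k$ or a state from which $k$ can be reached. Suppose that the fitted models have limits, possibly incorrect, with corresponding weights $\omega^*$ and hazards $\Lambda^*$. Convergence is understood as in \citet[Section E.5]{deng2026}: $\p\{\widehat\psi_t-\psi_t(\omega^*,\Lambda^*)\}^2=o_p(1)$, and $\widehat\psi_t$ lies in a Glivenko--Cantelli class with probability tending to one.

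\begin{theorem}[Multiple robustness] \label{thm:robust}
Let Assumptions \ref{ass:ign}--\ref{ass:overlap} hold, and let the fitted models converge. Then $\widetilde F(t)\to F(t)$ in probability if, for each $e$, either $\Lambda_e^*=\Lambda_e$ or $\omega_e^*=\omega_e$. In particular, it suffices that
\begin{enumerate}
\item[(1)] $\Lambda_e^*=\Lambda_e$ for every $e$; or
\item[(2)] the propensity and censoring models are correct and, whenever $\Lambda_e^*\ne\Lambda_e$, every $e'\in\mathcal U_e$ with $a_{e'}\ne a_e$ has correct hazards in both arms.
\end{enumerate}
With correct propensity and censoring models, (2) holds if only one transition is misspecified or if $\oa$ is constant.
\end{theorem}

\begin{condition}[Regularity] \label{cond}
(1) $\sup_{t\le t^*}\p(\widehat\psi_t-\psi_t)^2=o_p(1)$.
(2) For every $e$,
\[
\sup_{t\le t^*}\left|\p\int_0^t(\widehat\omega_e-\omega_e)\,\widehat\Delta_e\,Y_e\,\dd(\Lambda_e-\widehat\Lambda_e)\right|=o_p(n^{-1/2}).
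\]
(3) With probability tending to one, $\{\widehat\psi_t:t\le t^*\}$ is contained in a fixed Donsker class.
\end{condition}

\begin{theorem}[Semiparametric efficiency] \label{thm:eff}
Under Assumptions \ref{ass:ign}--\ref{ass:overlap} and Condition \ref{cond},
\[
\sqrt n\{\widetilde F(t)-F(t)\}=\sqrt n(\pn-\p)\psi_t+o_p(1)\quad\text{uniformly in }t\in[0,t^*],
\]
and this process converges weakly to a centered Gaussian process. For each $t$, the estimator is regular, and its asymptotic variance $\p\{\psi_t-F(t)\}^2$ is the efficiency bound in the nonparametric model.
\end{theorem}

Supplementary Material \ref{sec:pf_robust} and \ref{sec:pf_eff} prove the two theorems. Parts (2) and (3) of Condition \ref{cond} are Conditions S1(2) and S1(3) of \citet{deng2026}. Part (1) is the only consequence of their Condition S1(1) that their proof uses, and Supplementary Material \ref{sec:reg} examines the relation between the two. For a conclusion at a single $t$, the conditions are needed only at that $t$. Since the expansion is linear and uniform, it also gives the limits of contrasts between regimes and of their integrals over time, which are their Corollaries 1 and 2.

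\section{Discussion} \label{sec:discus}

One identity yields the EIF, multiple robustness, and the remainder of the one-step estimator. Its proof uses the weights only through $\omega_em_e=p^{\oa}$, so treatment assignment and censoring need no separate analysis. Perturbing the observed law directly, rather than each hazard in turn, makes it evident that the scores are dense. Such a perturbation changes all the hazards in a complicated way, but \eqref{eq:secant} requires only that the change be small.

The argument relies on the model being nonparametric. In a restricted model, such as the extended Markov model of \citet{deng2026}, it still gives an influence function, but a projection is needed to find the efficient one. We have not treated that model or their frailty-indexed estimands.

\section*{Supplementary Material}
The material after the references contains (A) a discussion of the regularity conditions and (B) all proofs. Sections \ref{sec:pf_id}--\ref{sec:pf_eff} do not depend on Section \ref{sec:reg}.

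\newpage
\appendix
\setcounter{equation}{0}
\setcounter{proposition}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}

\begin{center}
{\large\bf Supplementary Material}
\end{center}

\section{Regularity conditions} \label{sec:reg}

Condition S1(2) of \citet{deng2026} bounds $\E^{\oa}\int_0^t(1-\widehat\omega_e/\omega_e)\widehat\Delta_e\,\dd(\widehat\Lambda_e-\Lambda_e)$. This is the expression in Condition \ref{cond}(2), by \eqref{eq:oe} and because $\omega_e>0$ wherever $m_e>0$ (Theorem \ref{thm:id}).

Their Condition S1(1) requires bounded fitted weights and convergence of the fitted propensity score, cumulative hazards, and weights in mean square over $W$, uniformly in time and in the past transitions. Passing from such bounds to integrals against fitted hazards is a known difficulty in continuous time \citep{ying2023}. The next result, proved in Section \ref{sec:pf_cons}, supplies this step.

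\begin{proposition} \label{prop:cons}
Let Assumptions \ref{ass:ign}--\ref{ass:overlap} and Conditions \ref{cond}(2)--(3) hold. Suppose that, for every $e$ and almost every $w$, uniformly over histories $x$ with covariate value $w$,
\begin{enumerate}
\item[(i)] $\sup_s|\widehat\Lambda_e(s\mid x)-\Lambda_e(s\mid x)|=o_p(1)$ and, where $m_e>0$, $\sup_s|\widehat\omega_e(s,x)-\omega_e(s,x)|=o_p(1)$;
\item[(ii)] the total variation of $s\mapsto\Delta_e(s,x)$ is bounded over $t\le t^*$.
\end{enumerate}
Then Condition \ref{cond}(1) holds.
\end{proposition}

\paragraph{Cox working models.}
Consider correctly specified working models of \citet{deng2026} with bounded baseline rates. Let the history enter through the visited states, their order, and functions of bounded variation of the time since the last transition. If the coefficients are consistent and the Breslow estimators are uniformly consistent, then (i) follows from integration by parts and the continuity of product integration in the supremum norm on sets of bounded variation \citep{gill1990}. For (ii), fix $w$. Moving the starting time or the last transition time by $\delta$ changes the rates of the current sojourn by $O(\delta)$ in $L_1(\dd u)$ and leaves later rates unchanged. By \eqref{eq:value}, $\Delta_e$ is then uniformly Lipschitz in $s$.

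\paragraph{Illness--death examples.}
Condition S1 alone does not imply efficiency for arbitrary fits. Take the graph $\text O\to\text I\to\text D$ with $j=\text D$, $t^*=1$, $\oa=(1,1)$, identical arms, and $\lambda_{\text{OI}}=1$. Let $W$ be uniform on $(0,1)$, and suppose it is known that $\pi_1=1/2$ and that there is no censoring. The true and fitted weights then equal $2$. Writing $D_t$ for the indicator of death by $t$, identity \eqref{eq:tele} below gives
\[
\widehat\psi_t=\widehat V_t(0,W)+2A\{D_t-\widehat V_t(0,W)\}.
\]
Each of the following fits, used in both arms, satisfies Condition S1(1) and has $\widehat V_t(0,W)=0$.
\begin{enumerate}
\item[(a)] Let $U\subset(0,1)$ be open and dense with measure less than one. Let $\lambda_{\text{ID}}$ be zero if I was entered at a time in $U$ and one otherwise, and fit it exactly. Let $\widehat\Lambda_{\text{OI}}$ spread mass $1/n$ uniformly over each set $U\cap((i-1)/n,i/n)$, $i=1,\ldots,n$.
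\item[(b)] Let $\lambda_{\text{ID}}=1$, and let $\widehat\Lambda_{\text{OI}}(\cdot\mid w)$ put mass $1/n$ at each point $(i-w)/n$, $i=1,\ldots,n$. Set the fitted death hazard to zero after entry at one of these points, and fit it exactly otherwise. A given entry time is affected for at most one $w$.
\end{enumerate}
In both cases $\widehat\psi_t=2AD_t$, so Conditions S1(2)--(3) hold as well. Yet the asymptotic variance is $2F(t)-F(t)^2$, whereas the bound is $2F(t)-2F(t)^2$, and $F(1)>0$. Example (a) satisfies (i) and example (b) satisfies (ii). Thus neither hypothesis of Proposition \ref{prop:cons} can be dropped, and Condition \ref{cond}(1) cannot be replaced by Condition S1(1) as printed.

\section{Proofs of theoretical results}

\subsection{Proof of Theorem \ref{thm:id}} \label{sec:pf_id}

Ignorability, consistency, and the definition of $G^a$ give $m_e=\pi_{a_e}p^{a_e}G^{a_e}$. Random censoring and consistency give $\lambda_e=\lambda_e^{a_e}$ on $\{m_e>0\}$. By Assumption \ref{ass:pos}, outside a null set of histories, $m_e$, $p^0$, and $p^1$ are positive together on the histories that $e$ can follow.

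A density of the form \eqref{eq:dens} is positive exactly when $p(w)$ and the rates of the listed transitions are positive. Hence $p^0,p^1>0$ implies $p^{\oa}>0$. Conversely, suppose that $p^{\oa}>0$ at $x$, and argue by induction along $x$. If $p^0,p^1>0$ at an initial segment, the next transition $e_\ell$ has positive rate in arm $a_{e_\ell}$. The density of that arm, and therefore of both arms, is positive at the extended segment. So \eqref{eq:dens} uses the rates only where they are identified. $\square$

\subsection{Proof of Proposition \ref{prop:bias}} \label{sec:pf_bias}

\paragraph{Step 1: telescoping along a trajectory.}
The product integral satisfies
\[
S'(s,u\mid x)=1-\sum_e\int_{(s,u)}S'(z,u\mid x)\,\dd\Lambda'_e(z\mid x).
\]
Insert this into \eqref{eq:value} and exchange the order of integration. The double integral becomes $\sum_e\int_s^tV_t'(z,x)\,\dd\Lambda_e'(z\mid x)$, so
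\[
V'_t(s,x)=\one(j\in x)+\sum_e\int_s^t\Delta'_e(u,x)\,\dd\Lambda'_e(u\mid x).
\]
This also holds when $j\in x$, since then $\Delta'_e=0$. Now follow $u\mapsto V'_t(u,\oX(u))$ along any uncensored trajectory, whose transitions are counted by $N_e^\circ$. Over a sojourn it changes by $-\sum_e\int\Delta'_e\,\dd\Lambda'_e$, and appending a transition $e$ adds $\Delta'_e$. Summing the finitely many changes between $s$ and $t$ gives the deterministic identity
\begin{equation} \label{eq:tele}
\one\{j\in\oX(t)\}=V'_t(s,\oX(s))+\sum_e\int_s^t\Delta'_e\,(\dd N^\circ_e-\dd\Lambda'_e).
\end{equation}

\paragraph{Step 2: taking expectations.}
The hypothetical process has rates $\lambda_e$ and exposure density $p^{\oa}=\omega_em_e$ on the histories that $e$ can follow. Applying \eqref{eq:oe} to the observed and to the hypothetical process,
\[
\p\int_0^t\omega_e\Delta'_e\,(\dd N_e-Y_e\,\dd\Lambda'_e)
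=\int\!\!\int_0^t p^{\oa}\Delta'_e\,\dd(\Lambda_e-\Lambda'_e)\,\dd x
=\E^{\oa}\int_0^t\Delta'_e\,(\dd N^\circ_e-\dd\Lambda'_e).
\]
The two processes share the law of $W$, so \eqref{eq:tele} with $s=0$ gives $\p\psi_t(\omega,\Lambda')=F(t)$. Subtract this from $\p\psi_t(\omega',\Lambda')$, and replace $\dd N_e$ by $Y_e\,\dd\Lambda_e$ using \eqref{eq:oe}. The result is \eqref{eq:bias}. $\square$

\subsection{Proof of Lemma \ref{lem:eif}} \label{sec:pf_eif}

\paragraph{Step 1: the difference quotient.}
Let $b(O)$ have mean zero and $|b|\le1$. For $|v|\le1/2$, put $\dd\p_v=(1+vb)\,\dd\p$, a submodel with score $b$. A subscript $v$ marks quantities computed from $\p_v$. Since
\[
(1-|v|)\,\p\le\p_v\le(1+|v|)\,\p,
\]
the covariate density $p(w)$, the exposure density $m_e$, and the occurrence density $m_e\lambda_e$ each change by a factor in $[1-|v|,1+|v|]$. Taking ratios, and keeping $\lambda_e$ where $m_e=0$, we see that $\lambda_e$ changes by a factor in $[1/3,3]$ that tends to one uniformly as $v\to0$. By \eqref{eq:dens}, $p_v^{\oa}$ has the same zeros as $p^{\oa}$ and converges to it pointwise.

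Proposition \ref{prop:bias} therefore applies to $\psi_t(\omega_v,\Lambda)$ under both $\p_v$ and $\p$. Indeed, the integrals in \eqref{eq:integrable} are at most a constant times $\iint(p_v^{\oa}\lambda_{e,v}+p^{\oa}\lambda_e)\,\dd s\,\dd x$, which is at most two because $e$ occurs at most once. Under $\p_v$ the weights are correct, and under $\p$ the hazards are correct. Hence
\[
F_v(t)=\p_v\psi_t(\omega_v,\Lambda),\qquad F(t)=\p\psi_t(\omega_v,\Lambda),
\]
and subtraction gives
\begin{equation} \label{eq:quotient}
\{F_v(t)-F(t)\}/v=\p\{b\,\psi_t(\omega_v,\Lambda)\}.
\end{equation}

\paragraph{Step 2: the limit.}
Since $|\Delta_e|\le1$, \eqref{eq:oe} gives
\begin{align*}
\p|\psi_t(\omega_v,\Lambda)-\psi_t|
&\le2\sum_e\iint|\omega_{e,v}-\omega_e|\,m_e\lambda_e\,\dd s\,\dd x\\
&\le2\sum_e\iint|p_v^{\oa}\lambda_{e,v}-p^{\oa}\lambda_e|\,\dd s\,\dd x+O(|v|).
\end{align*}
The second line uses $m_e\lambda_e=\{1+O(|v|)\}m_{e,v}\lambda_{e,v}$ and the definition of the weights. The probability densities $p_v^{\oa}(t^*,\cdot)$ converge pointwise to $p^{\oa}(t^*,\cdot)$, so by Scheff\'e's lemma the hypothetical laws converge in total variation. Under these laws, $p_v^{\oa}\lambda_{e,v}$ is the sub-density of the time of transition $e$ and the history preceding it. It therefore converges in $L_1$, and the bound tends to zero. Thus \eqref{eq:quotient} converges to $\p[b\{\psi_t-F(t)\}]$.

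\paragraph{Step 3: square integrability.}
Let $B_e(s)=\int_0^sY_e\,\dd\Lambda_e$, which is a function of $(s,\oX(s-))$ on $\{Y_e(s)=1\}$. By \eqref{eq:oe} and $N_e\le1$,
\begin{equation} \label{eq:moment}
\p B_e(t^*)^2=2\,\p\int B_eY_e\,\dd\Lambda_e=2\,\p\int B_e\,\dd N_e\le2\,\p B_e(t^*)=2\,\p N_e(t^*)\le2 .
\end{equation}
So $\sup_t|\psi_t|\le1+C\sum_e\{1+B_e(t^*)\}$ is square integrable. Also, $\psi_t-F(t)$ has mean zero by Proposition \ref{prop:bias}. It is therefore an influence function. Multiples of the scores $b$ are dense in the mean-zero subspace of $L_2(\p)$, so it is the only one and is efficient. $\square$

\subsection{Proof of Theorem \ref{thm:robust}} \label{sec:pf_robust}

Convergence of the fitted models gives $\pn\widehat\psi_t=\p\psi_t(\omega^*,\Lambda^*)+o_p(1)$. The term for $e$ in \eqref{eq:bias} vanishes if $\Lambda_e^*=\Lambda_e$ or $\omega_e^*=\omega_e$. This proves the first assertion and case (1). On a history that $e$ can follow, $L_{e'}^a=1$ unless $e'\in\mathcal U_e$. By \eqref{eq:weight}, $\omega_e$ thus involves only the propensity score, the censoring hazards, and the transitions $e'\in\mathcal U_e$ with $a_{e'}\ne a_e$, which proves case (2). This set of transitions never contains $e$ and is empty when $\oa$ is constant, which proves the last assertion. $\square$

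\subsection{Proof of Theorem \ref{thm:eff}} \label{sec:pf_eff}

The remaining argument is the usual one for one-step estimators. Let $\mathbb G_n=\sqrt n(\pn-\p)$. We use three standard facts. A class with polynomial $L_2$ bracketing numbers is Donsker \citep[Theorem 19.5]{vdv1998}. Sums and unions of two Donsker classes are Donsker \citep[Section 2.10]{vdvw1996}. A Donsker class is totally bounded in the standard-deviation semimetric, and $\mathbb G_n$ is asymptotically equicontinuous on it \citep[Section 2.1.2]{vdvw1996}.

The function $\one(s\le t)V_t(s,x)$ is nondecreasing in $t$. Expanding \eqref{eq:psi} therefore writes $\psi_t$ as a difference of two nonnegative nondecreasing processes, both square integrable by \eqref{eq:moment}. Such a process $Z$ satisfies $\p(Z_t-Z_s)^2\le\p Z_t^2-\p Z_s^2$ for $s<t$. Cutting the range of $t\mapsto\p Z_t^2$ into intervals of length $\eta^2$ gives $O(\eta^{-2})$ brackets of size $\eta$. Hence $\{\psi_t:t\le t^*\}$ is Donsker. Now write
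\[
\sqrt n\{\widetilde F(t)-F(t)\}=\mathbb G_n\psi_t+\mathbb G_n(\widehat\psi_t-\psi_t)+\sqrt n\{\p\widehat\psi_t-F(t)\}.
\]
The second term is uniformly $o_p(1)$ by equicontinuity and Conditions \ref{cond}(1) and (3). The third is uniformly $o_p(1)$ by Proposition \ref{prop:bias} and Condition \ref{cond}(2). This proves the expansion and the weak convergence. By Lemma \ref{lem:eif}, the influence function in the expansion is the EIF. An estimator that is asymptotically linear with the EIF is regular and attains the efficiency bound \citep[Lemma 25.23]{vdv1998}. $\square$

\subsection{Proof of Proposition \ref{prop:cons}} \label{sec:pf_cons}

Fix $w$. Take \eqref{eq:tele} with the true hazards and average it over the process with hazards $\widehat\Lambda$ started from $(s,x)$. With $\widehat\E_{s,x}$ denoting this average,
\[
\widehat V_t(s,x)-V_t(s,x)=\sum_e\widehat\E_{s,x}\int_s^t\Delta_e\,\dd(\widehat\Lambda_e-\Lambda_e).
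\]
Integrate by parts over each of the at most $K$ sojourns. By (i) and (ii), $\widehat V_t-V_t$, and hence $\widehat\Delta_e-\Delta_e$, is $o_p(1)$ uniformly in $(s,t,x)$. With $H_e=\omega_e\Delta_e$ and $\widehat H_e=\widehat\omega_e\widehat\Delta_e$,
\begin{align*}
\widehat\psi_t-\psi_t&=(\widehat V_t-V_t)(0,W)+\sum_e\int_0^t(\widehat H_e-H_e)(\dd N_e-Y_e\,\dd\widehat\Lambda_e)\\
&\quad-\sum_e\int_0^tH_eY_e\,\dd(\widehat\Lambda_e-\Lambda_e).
\end{align*}
For almost every fixed observation, the first two terms are $o_p(1)$ uniformly in $t$. On each sojourn, $\omega_e=p^{\oa}/m_e$ is a ratio of bounded monotone functions whose denominator is bounded away from zero. It has bounded variation, so a second integration by parts handles the last term. Fubini's theorem and bounded convergence now give $\sup_t\p\min\{(\widehat\psi_t-\psi_t)^2,M\}=o_p(1)$ for every $M$.

After centering, the Donsker class of Condition \ref{cond}(3) is totally bounded in $L_2(\p)$, so the squares of its members are uniformly integrable. The means $\p\widehat\psi_t$ converge uniformly to $F(t)$ by Proposition \ref{prop:bias} and Condition \ref{cond}(2), and $\sup_t|\psi_t|\in L_2(\p)$ by \eqref{eq:moment}. Letting $M\to\infty$ removes the truncation. $\square$

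\end{document}
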